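# Calibrated Demographic Parity Tails for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When groups have different mean outcomes, no predictor satisfies both calibration within groups and demographic parity (DP). We determine exactly how much of this impossibility remains when parity is required only above a threshold $\alpha$: the two requirements are compatible if and only if $\alpha$ is at least an explicit critical value. In that case one explicit predictor is optimal for every group, every Bregman loss and every decision threshold at once. Its common tail is given by a minimum of Lorenz curves, which takes the place of the Wasserstein barycenter. We also solve the problem for equal error rates and for two tails, and we show that tails are the only regions on which such a universal optimum always exists. A post-processing method with no tuning parameter learns the one-tail DP optimum at the minimax rate, with no density or smoothness assumption.

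## 1. Introduction

Two requirements are commonly placed on a risk score. *Calibration within groups* asks that individuals who receive the score $z$ have average outcome $z$, whatever their group. *Demographic parity* asks that the score have the same distribution in all groups. Taking expectations shows that the two conflict as soon as the mean outcomes differ. This fact and its analogues for error rates (Kleinberg et al., 2017; Chouldechova, 2017) are among the basic results of algorithmic fairness.

Le Nhat, Denis and Hebiri (2026) propose to impose parity only above a threshold $\alpha$, where predictions trigger decisions. Their aim is to lose less accuracy than under global DP. Their predictor is in general miscalibrated on the very tail that it equalizes (Remark 2.5), so two flagged patients with the same score can face different risks. However, the argument by expectations does not apply to their constraint. We therefore ask whether localizing parity can remove the impossibility itself.

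**Contributions.**

**i)** We give a necessary and sufficient condition for calibration and DP-tails to be compatible, for any number of groups and any integrable outcome. When it holds, we construct a predictor that dominates every other calibrated tail-fair predictor in every group (Theorem 2.4). The theorem also covers equal true positive rates and equal false positive rates.

**ii)** We solve the problem with two tails (Theorem 4.1). In particular, despite unequal base rates, a calibrated score can have equal false positive rates at all high thresholds and equal false negative rates at all low thresholds. On any set of thresholds with two gaps, a dominating predictor can fail to exist (Theorem 4.3).

**iii)** We give a data-driven procedure with distribution-free bounds on unfairness, miscalibration and regret, together with lower bounds of the same order in the sample size (Theorems 3.2 and 3.3).

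**Related work.** Regression under global DP is solved by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). He et al. (2025), Charpentier et al. (2026) and Le Nhat et al. (2026) localize the constraint, without requiring calibration.

The closest possibility result is due to Reich and Vijaykumar (2021). They characterize when a calibrated score can equalize both error rates at a given cutoff, and they compute a mean-preserving contraction adapted to that cutoff by linear programming. Pleiss et al. (2017) keep calibration and one linear error constraint by withholding information at random. Canetti et al. (2019) equalize score distributions by deferring on some individuals, and Benger and Ligett (2026) find the optimal binary classifier under sufficiency. We treat all thresholds of a tail at once and without deferrals. To our knowledge, the critical threshold, the universal optimum and the characterization of tails are new.

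Our tools come from the comparison of experiments (Blackwell, 1953). Describing attainable posterior means by integrated distribution functions is standard in information design (Gentzkow and Kamenica, 2016). A minimum of Lorenz curves is an infimum in the increasing convex order (Müller and Scarsini, 2006), and it plays the role that the intersection of ROC regions plays in Hardt et al. (2016). Kleiner et al. (2021) show that every contraction of a quantile function is a mixture of interval poolings. Lemma 2.3 makes such a mixture explicit.

**Notation.** We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. Derivatives of concave functions are right derivatives. The *Lorenz curve* of an integrable variable $\xi$ with quantile function $Q_\xi$ is
$$
L_\xi(u)=\int_0^uQ_\xi(1-v)\,dv=\max\{\mathbb E[\xi\varphi]:\ 0\le\varphi\le1,\ \mathbb E\varphi=u\},\qquad u\in[0,1]. \tag{1}
$$
The maximum is over random variables $\varphi$ and is attained by a function of $\xi$. We use three standard facts (Shaked and Shanthikumar, 2007, Section 3.A).

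- Lorenz curves are exactly the continuous concave functions $K$ on $[0,1]$ with $K(0)=0$. Such a $K$ is the curve of $K'(U)$ for $U$ uniform on $(0,1)$.
- For every $t$, $\ \mathbb E(\xi-t)_+=\max_u\{L_\xi(u)-tu\}$.
- We have $\mathbb E\Phi(\xi)\le\mathbb E\Phi(\xi')$ for all convex $\Phi$ if and only if $L_\xi\le L_{\xi'}$ with equality at $u=1$.

## 2. Statistical setting and optimal calibrated rule

**Calibrated regression under DP-tails.** Let $(X,S,Y)$ consist of features, a sensitive attribute in a finite set $\mathcal S$, and an integrable real outcome. Every group has positive probability, and $\mathbb P_s,\mathbb E_s$ denote conditioning on $S=s$. Put
$$
f^*=\mathbb E[Y\mid X,S],\qquad m_s=\mathbb E_sY,
$$
and let $L_s$ be the Lorenz curve of $f^*$ under $\mathbb P_s$. A *predictor* $g$ is an integrable function of $(X,S)$ and of auxiliary randomness independent of $(X,S,Y)$.

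**Definition 2.1 (Calibrated tail fairness).** Fix $\alpha\in\mathbb R$ and weights $w_s>0$ with $\max_sw_s=1$. A predictor $g$ is *calibrated* if $\mathbb E_s[Y\mid g]=g$ for all $s$. It is *$(\alpha,w)$-fair* if
$$
\mathbb P_s(g>t)/w_s\ \text{ does not depend on } s,\quad\text{for every } t\ge\alpha .
$$
The class of predictors with both properties is denoted by $\mathcal C_\alpha^w$.

For $w\equiv1$, fairness is the $\alpha$-DP-tails condition of Le Nhat et al. (2026). Other weights will encode error rates.

**Definition 2.2 (Domination).** For calibrated predictors, $g$ *dominates* $\tilde g$ if $\mathbb E_s\Phi(g)\ge\mathbb E_s\Phi(\tilde g)$ for every $s$ and every convex $\Phi$.

Domination implies optimality for many criteria at once. Subject to integrability, a calibrated $g$ has risk $\mathbb E_s\Phi(Y)-\mathbb E_s\Phi(g)$ for the Bregman loss generated by $\Phi$. This includes the quadratic risk $R(g)=\mathbb E(Y-g)^2$. Likewise, the *net benefit* of intervening above the threshold $t$,
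$$
B_s(g,t)=\mathbb E_s\big[(Y-t)\mathbf 1_{\{g>t\}}\big],
$$
equals $\mathbb E_s(g-t)_+$ when $g$ is calibrated.

**Characterization of the optimal predictor.** Define the concave function
$$
\Lambda(v)=\min_{s}\frac{L_s(w_sv)}{w_s},\qquad v\in[0,1],
$$
and let $W$ be a variable with Lorenz curve $\Lambda$. Set
$$
h_\alpha(v)=\Lambda(v)-\alpha v,\qquad q_\alpha=\mathbb P(W>\alpha),\qquad H(\alpha)=\mathbb E(W-\alpha)_+ .
$$
The function $h_\alpha$ increases strictly on $[0,q_\alpha]$, from $0$ to its maximum $H(\alpha)$. The two central objects are the *deficit* and the *target curves*:
$$
\Delta(\alpha)=\max_s\{m_s-\alpha-w_sH(\alpha)\}, \tag{2}
$$
$$
K_s=\min(L_s,M_s),\qquad M_s(u)=\alpha u+w_s\,h_\alpha\Big(\frac u{w_s}\wedge q_\alpha\Big). \tag{3}
$$
Both $M_s$ and $K_s$ are Lorenz curves. The next lemma turns a target curve into a predictor.

**Lemma 2.3 (Rank shuffling).** *Let $K\le L$ be Lorenz curves. For $\theta\in[0,1]$, call $\theta$-blocks the maximal open intervals on which $K-\theta L$ lies strictly below its least concave majorant. Let $U,\Theta$ be independent and uniform on $(0,1)$. Draw $V$ uniformly in the $\Theta$-block containing $U$, and set $V=U$ if there is none. Then $V$ is uniform, its conditional law is stochastically nondecreasing in $U$, and*
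$$
\mathbb E[L'(U)\mid V]=K'(V)+e(V),\qquad\text{where } e\ge0 \text{ and } \mathbb E\,e(V)=L(1)-K(1).
$$

In group $s$, let $U$ be the rank of $f^*$ counted from the top. That is, when $f^*=z$, put $U=\mathbb P_s(f^*>z)+\zeta\,\mathbb P_s(f^*=z)$ with $\zeta$ an independent uniform variable. Then $U$ is uniform and $f^*=L_s'(U)$ almost surely. Shuffle $U$ into $V$ using the pair $(K_s,L_s)$, and define
$$
g^*_\alpha=K_s'(V). \tag{4}
$$

**Theorem 2.4 (Optimal calibrated tail-fair prediction).** *For every $\alpha$ and $w$, the following hold.*

1. *For all $t\ge\alpha$, $\ \mathbb P_s(g^*_\alpha>t)=w_s\mathbb P(W>t)$, so $g_\alpha^*$ is $(\alpha,w)$-fair. Within each group, $g_\alpha^*$ is stochastically nondecreasing in $f^*$. The variable $\mathbb E_s[Y\mid g^*_\alpha]-g_\alpha^*$ is nonnegative and has mean $(m_s-\alpha-w_sH(\alpha))_+$.*
2. *The class $\mathcal C^w_\alpha$ is nonempty if and only if $\Delta(\alpha)\le0$.*
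3. *If $\Delta(\alpha)\le0$, then $g^*_\alpha$ belongs to $\mathcal C_\alpha^w$ and dominates every member of $\mathcal C^w_\alpha$.*
4. *If $\Delta(\alpha)\le0$ and $t\ge\alpha$, then $\mathbf 1_{\{g^*_\alpha>t\}}$ maximizes $\mathbb E_s[(Y-t)\varphi]$, for each $s$, among all randomized classifiers $\varphi$ for which $\mathbb E_s[\varphi]/w_s$ and $\mathbb E_s[Y\varphi]/w_s$ do not depend on $s$.*

Since $H$ is $1$-Lipschitz, $\Delta$ is continuous and nonincreasing. Compatibility therefore holds exactly for $\alpha\ge\alpha^*$, for some $\alpha^*\in[-\infty,\max_sm_s]$. For DP with unequal means, this critical threshold is the unique solution of
$$
\boxed{\ \mathbb E\max(W,\alpha^*)=\max_sm_s,\qquad\text{where } L_W=\min_sL_s.\ }
$$
Suppose that in every group $f^*$ exceeds $\max_sm_s$ with positive probability. Then so does $W$, because $\Lambda'(0)=\min_sL_s'(0)$. Hence $\alpha^*<\max_sm_s$, and the fair tail at $\alpha^*$ has positive mass.

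The law of $W$ does not depend on $\alpha$ or on the group proportions. By part 4, thresholding the single score $g^*_\alpha$ with $w\equiv1$ gives, at every $t\ge\alpha$, the best classifier with equal selection rates and equal precision.

**Remark 2.5 (Randomization).** Take $w\equiv1$ and suppose that $L_1>L_2$ on $(0,1]$. Let $g=T_s(f^*)$ be tail-fair, with each $T_s$ nondecreasing and with tail mass $q>0$. Then $\mathbb E_s[Y\mathbf 1_{\{g>\alpha\}}]=L_s(q)$, whereas $\mathbb E_s[g\mathbf 1_{\{g>\alpha\}}]$ does not depend on $s$. In one of the two groups these quantities differ by at least $(L_1(q)-L_2(q))/2$. This applies to the transport predictors of Le Nhat et al. (2026).

One must therefore give up either determinism or order preservation, and (4) gives up determinism. The other choice is possible when $f^*$ has no atoms in any group. Indeed, Nutz et al. (2024, Theorem 2.1) prove that if $\xi$ is atomless and $\nu$ is below its law in convex order, then some Borel map $T$ satisfies $T(\xi)\sim\nu$ and $\mathbb E[\xi\mid T(\xi)]=T(\xi)$.

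**Corollary 2.6 (Error rates).** *Let $Y\in\{0,1\}$ and $0<f^*<1$, and consider the rules $\mathbf 1_{\{g>t\}}$, $t\ge\alpha$, for a calibrated $g$.*

- *They all have equal true positive rates across groups if and only if $g$ is $(\alpha,w)$-fair with $w_s\propto m_s$.*
- *They all have equal false positive rates if and only if $g$ is $(\alpha,w)$-fair with $w_s\propto1-m_s$.*

*Each of these two conditions, like DP-tails, implies equal positive predictive values. If the $m_s$ are not all equal, no two of the three conditions can hold on a tail of positive mass.*

Theorem 2.4 thus gives the critical threshold and the optimal score for each of the three criteria.

## 3. Estimation method and theoretical analysis

In this section $w\equiv1$, and $Y$, $\alpha$ and all predictors take values in $[0,1]$.

### 3.1 Data-driven procedure

We are given a base estimator $\hat f$, regarded as fixed, and an independent sample of $n$ labeled i.i.d. points from each group.

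1. In group $s$, sort the sample by decreasing $\hat f$, breaking ties with independent uniform variables. Let $\hat L_s$ be the least concave majorant of the points $(k/n,\ n^{-1}\sum_{i\le k}Y_{(i)})$, $0\le k\le n$. Write $0=k_0<\dots<k_J=n$ for the indices of its vertices.
2. The sample points of ranks $k_1,\dots,k_{J-1}$ cut the ordering into $J$ cells, and each cut point belongs to the cell that it ends. For a new individual in cell $j$, draw $U$ uniformly on $(k_{j-1}/n,k_j/n)$.
3. Compute $\hat\Delta(\alpha)$ and $\hat K_s$ from (2) and (3), with $\hat L_s$ in place of $L_s$. Shuffle $U$ into $V$ using $(\hat K_s,\hat L_s)$, and output $\hat g_\alpha=\hat K_s'(V)$.

Step 1 is isotonic regression. Each shuffle requires one further concave majorant of a piecewise linear function.

### 3.2 Theoretical analysis

We use three criteria, evaluated on a new individual with the sample held fixed:
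$$
\begin{aligned}
\mathcal U^\alpha(g)&=\max_{s,s'}\sup_{t\ge\alpha}|\mathbb P_s(g>t)-\mathbb P_{s'}(g>t)|,\\
\mathrm{Cal}(g)&=\max_s\sup_{I\text{ interval}}\big|\mathbb E_s[(Y-g)\mathbf 1_{\{g\in I\}}]\big|,\\
\mathrm{Reg}^\alpha(g)&=\max_s\sup_{t\in[0,1]}\big(B_s(g^*_\alpha,t)-B_s(g,t)\big)_+ .
\end{aligned}
$$
The first is the tail unfairness of Le Nhat et al. (2026). The second is a groupwise version of the cutoff calibration error of Rossellini et al. (2025). The third controls the excess risk for every Bregman loss with $\Phi\in C^2[0,1]$, because the loss of predicting $z$ when the outcome is $y$ equals
$$
\int_0^1(y-t)(\mathbf 1_{\{y>t\}}-\mathbf 1_{\{z>t\}})\Phi''(t)\,dt.
$$
In particular, $R(g)-R(g_\alpha^*)\le2\,\mathrm{Reg}^\alpha(g)$.

**Below the critical threshold.** The impossibility is quantitative.

**Proposition 3.1.** *Every predictor satisfies $\mathrm{Cal}(g)+\mathcal U^\alpha(g)\ge\Delta(\alpha)/2$.*

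Together with Theorem 2.4(1), this places the smallest miscalibration of an exactly tail-fair predictor between $\Delta(\alpha)_+/2$ and $\Delta(\alpha)_+$.

**Fairness, calibration and risk control.** The base estimator matters only through the way it ranks individuals. Put
$$
\eta=\max_s\inf_{T\text{ nondecreasing}}\mathbb E_s|T(\hat f)-f^*|,\qquad
\delta_n=\frac{\sqrt{2\pi}+\sqrt{2\log(|\mathcal S|/\gamma)}}{\sqrt n}.
$$

**Theorem 3.2 (Guarantees).** *For any distribution, any $\hat f$ and any $\gamma\in(0,1)$, the following hold with probability at least $1-\gamma$, simultaneously for all $\alpha\in[0,1]$:*
$$
\mathcal U^\alpha(\hat g_\alpha)\le2\delta_n,\qquad
\mathrm{Cal}(\hat g_\alpha)\le\hat\Delta(\alpha)_++2\delta_n,\qquad
-2\delta_n\le\hat\Delta(\alpha)-\Delta(\alpha)\le\eta+2\delta_n .
$$
*On the same event, whenever $\Delta(\alpha)\le0$,*
$$
\mathrm{Cal}(\hat g_\alpha)\le\eta+4\delta_n,\qquad\mathrm{Reg}^\alpha(\hat g_\alpha)\le\eta+2\delta_n .
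$$

The threshold may therefore be chosen from the data. Any $\alpha$ with $\hat\Delta(\alpha)\le0$ gives a predictor that is fair and calibrated up to $2\delta_n$, however poor $\hat f$ is.

**Theorem 3.3 (Lower bounds).** *Let $|\mathcal S|=2$, $X\in\mathbb R$, $\hat f(x,s)=x$, $\alpha\in(0,1)$ and $n\ge1/(25\alpha^2)$. Take suprema over the distributions with $\Delta(\alpha)\le0$ and $\eta=0$, and let $\mathbf E$ denote expectation over the sample. Every procedure $\hat g$ satisfies*
$$
\sup\mathbf E\,\mathrm{Cal}(\hat g)\ge\frac1{20\sqrt n},\qquad\sup\mathbf E\,\mathrm{Reg}^\alpha(\hat g)\ge\frac1{40\sqrt n}.
$$
*If $\sup\mathbf E\,\mathrm{Reg}^\alpha(\hat g)\le(\alpha\wedge(1-\alpha))/10$, then also $\sup\mathbf E\,\mathcal U^\alpha(\hat g)\ge1/(40\sqrt n)$.*

Some accuracy condition is needed in the last statement, since a constant predictor is exactly fair.

## 4. Localization beyond one tail

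**Two tails.** Many systems take one action on high scores, another on low scores, and refer the remaining cases for review. Fix real numbers $a<b$ and two weight vectors $w^+,w^-$. Let $\mathcal C_{a,b}$ be the class of calibrated $g$ such that $g$ is $(b,w^+)$-fair and $-g$ is $(-a,w^-)$-fair.

Let $(h^+,\bar q)$ be the pair $(h_\alpha,q_\alpha)$ of Section 2 built from $f^*$, the weights $w^+$ and the threshold $b$. Let $(h^-,\bar r)$ be the pair built from $-f^*$, $w^-$ and $-a$. Define $\mathcal D$ as the set of $(q,r)\in[0,\bar q]\times[0,\bar r]$ such that, for every $s$,
$$
a+(b-a)w_s^+q\ \le\ m_s-w_s^+h^+(q)+w_s^-h^-(r)\ \le\ b-(b-a)w_s^-r . \tag{5}
$$

**Theorem 4.1 (Two tails).** *The class $\mathcal C_{a,b}$ is nonempty if and only if $\mathcal D$ is. In that case $\mathcal D$ has a coordinatewise greatest element $(q^*,r^*)$. Put*
$$
M_s^+(u)=bu+w^+_sh^+\Big(\frac u{w_s^+}\wedge q^*\Big),\qquad
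M_s^-(u)=m_s-a(1-u)+w_s^-h^-\Big(\frac{1-u}{w_s^-}\wedge r^*\Big).
$$
*The predictor (4) with $K_s=\min(L_s,M_s^+,M_s^-)$ belongs to $\mathcal C_{a,b}$ and dominates all its members. In group $s$ it puts mass $w_s^+q^*$ above $b$ and mass $w_s^-r^*$ below $a$.*

Kleinberg et al. (2017) show that calibration and balance for both classes force equal base rates or perfect prediction. Requiring each kind of error parity on its own tail avoids that conclusion.

**Corollary 4.2.** *Let $Y\in\{0,1\}$ and $0<f^*<1$. Suppose that, for every $s$, we have $a<m_s<b$, $\ \mathbb P_s(f^*<a)>0$ and $\mathbb P_s(f^*>b)>0$. Then there is a calibrated score, with positive mass in both tails, whose threshold rules have*

- *equal false positive rates and equal positive predictive values at every $t\ge b$;*
- *equal false negative rates and equal negative predictive values at every $t<a$.*

*One such score dominates all the others.*

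**Other regions.** For $Z\subset\mathbb R$, call $g$ *$Z$-fair* if $\mathbb P_s(g>t)$ does not depend on $s$ for any $t\in Z$. We say that $Z$ *has two gaps* if some point of $Z$ lies between two nonempty open intervals disjoint from $Z$. Every nonempty bounded set has two gaps.

**Theorem 4.3 (Only tails admit a universal optimum).** *Let $|\mathcal S|\ge2$ and let $Z$ have two gaps. For any group proportions, there are a distribution and two thresholds $t_1,t_2$ with the following property. Calibrated $Z$-fair predictors exist, but none of them maximizes the overall net benefit $\mathbb E[(Y-t)\mathbf 1_{\{g>t\}}]$ within that class at both $t_1$ and $t_2$. In particular, none dominates the class.*

If $Z$ does not have two gaps, its closure is empty, the whole line, one tail or two tails. By right-continuity, the last two cases give the constraints of Theorem 2.4 (possibly reflected) and Theorem 4.1, except possibly at the endpoint of the lower tail. On the whole line, equal means are necessary, and the curve $\min_sL_s$ is then optimal. Up to that one endpoint, this classifies the sets of thresholds on which a dominating predictor exists whenever the problem is feasible.

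## 5. Numerical illustration

Let $w\equiv1$, and let $f^*$ have law $\mathcal N(0,1)$ in one group and $\mathcal N(d,1)$ in the other, with $d>0$. Then $W\sim\mathcal N(0,1)$, and $\alpha^*$ solves $\mathbb E(\alpha^*-W)_+=d$. This equation gives the following rounded values.

| Gap $d$ | 0.1 | 0.2 | 0.5 | 1 |
|---|---|---|---|---|
| Critical threshold $\alpha^*$ | −0.90 | −0.49 | 0.19 | 0.90 |
| Share of each group in the fair tail | 82% | 69% | 43% | 18% |

The lower group keeps its Bayes predictions. At $\alpha=\alpha^*$, the predictions in the higher group have the law of $\max(W,\alpha^*)$, and both groups are exactly calibrated. By contrast, Remark 2.5 shows that every deterministic monotone tail-fair correction has an average bias of at least $d/2$ among the flagged members of one group.

## 6. Conclusion

Restricting parity to the tails removes its conflict with calibration beyond a sharp threshold. The best resulting predictor does not depend on the loss or on how groups are weighted, and this property singles out tails among sets of thresholds. Our results assume that $S$ is available at prediction time. The unaware setting, overlapping groups and finite-sample guarantees for two tails remain open.

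## Impact Statement

A calibrated predictor achieves parity by withholding information. Some high-risk members of a higher-risk group are pooled with lower-risk members and may miss an intervention. Our predictor makes the loss of information as small as possible for each group, but whether that loss is acceptable depends on the application.

## References

- Benger, E. and Ligett, K. (2026). Fair decisions from calibrated scores: achieving optimal classification while satisfying sufficiency. arXiv:2602.07285.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- Canetti, R., Cohen, A., Dikkala, N., Ramnarayan, G., Scheffler, S. and Smith, A. (2019). From soft classifiers to hard decisions: how fair can we be? *FAT\**.
- Charpentier, A., Denis, C., Elie, R., Hebiri, M. and Hu, F. (2026). Fair regression under localized demographic parity constraints. arXiv:2603.25224.
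- Chouldechova, A. (2017). Fair prediction with disparate impact. *Big Data* 5.
- Chzhen, E., Denis, C., Hebiri, M., Oneto, L. and Pontil, M. (2020). Fair regression with Wasserstein barycenters. *NeurIPS*.
- Gentzkow, M. and Kamenica, E. (2016). A Rothschild–Stiglitz approach to Bayesian persuasion. *Amer. Econ. Rev.* 106.
- Hardt, M., Price, E. and Srebro, N. (2016). Equality of opportunity in supervised learning. *NeurIPS*.
- He, Y., Huang, Y., Yao, Y. and Lin, Q. (2025). Enforcing fairness where it matters: an approach based on difference-of-convex constraints. Preprint.
- Kleinberg, J., Mullainathan, S. and Raghavan, M. (2017). Inherent trade-offs in the fair determination of risk scores. *ITCS*.
- Kleiner, A., Moldovanu, B. and Strack, P. (2021). Extreme points and majorization: economic applications. *Econometrica* 89.
- Le Gouic, T., Loubes, J.-M. and Rigollet, P. (2020). Projection to fairness in statistical learning. Preprint.
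- Le Nhat, S., Denis, C. and Hebiri, M. (2026). Demographic parity tails for regression. arXiv:2604.02017.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Müller, A. and Scarsini, M. (2006). Stochastic order relations and lattices of probability measures. *SIAM J. Optim.* 16.
- Nutz, M., Wang, R. and Zhang, Z. (2024). Martingale transports and Monge maps. *Ann. Appl. Probab.* 34; arXiv:2209.14432.
- Pleiss, G., Raghavan, M., Wu, F., Kleinberg, J. and Weinberger, K. (2017). On fairness and calibration. *NeurIPS*.
- Reich, C. L. and Vijaykumar, S. (2021). A possibility in algorithmic fairness: can calibration and equal error rates be reconciled? *FORC*.
- Rossellini, R., Soloff, J., Barber, R. F., Ren, Z. and Willett, R. (2025). Can a calibration metric be both testable and actionable? *COLT*.
- Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

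# Supplementary Materials

**Appendix overview.** Appendix A proves the results of Sections 2 and 4. Appendix B proves those of Section 3.

## A. Proofs of optimal rules

### A.1 Proof of Lemma 2.3

Let $A_\theta$ be the least concave majorant of the continuous function $K-\theta L$. It is continuous, equals $K-\theta L$ at $0$ and $1$, and is affine on each $\theta$-block. Since $\|A_\theta-A_{\theta'}\|_\infty\le|\theta-\theta'|\,\|L\|_\infty$, the set of $(\theta,u)$ with $u$ in a $\theta$-block is relatively open. The endpoints of the block containing $u$ are thus semicontinuous in $(\theta,u)$, and $V$ is measurable.

Condition on $\Theta=\theta$. Resampling within disjoint intervals preserves the uniform law. Two ranks $u<u'$ either lie in one block, and then give the same law of $V$, or give surely ordered values of $V$. This proves the first two claims.

Let $L_\theta$ equal $L$ outside the $\theta$-blocks and interpolate $L$ linearly across each of them. By construction,
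$$
\mathbb E[L'(U)\mathbf 1_{\{V\le v\}}\mid\Theta=\theta]=L_\theta(v).
$$
Fix $v$. The concave function $A_{\theta'}$ lies above $K-\theta'L$, and hence above its chord across any $\theta$-block. Therefore
$$
A_{\theta'}(v)\ge A_\theta(v)-(\theta'-\theta)L_\theta(v)\qquad\text{for all }\theta,\theta'.
$$
So $\theta\mapsto A_\theta(v)$ is convex and Lipschitz, with derivative $-L_\theta(v)$ almost everywhere. Since $A_0=K$, integration gives
$$
\mathbb E[L'(U)\mathbf 1_{\{V\le v\}}]=\int_0^1L_\theta(v)\,d\theta=K(v)-A_1(v).
$$
This is the stated identity with $e=-A_1'$. Finally, $K\le L$ gives $A_1\le0=A_1(0)$, so the concave function $A_1$ is nonincreasing. Hence $e\ge0$ and $\int_0^1e=-A_1(1)=L(1)-K(1)$. ∎

### A.2 Proofs of Theorem 2.4 and Corollary 2.6

The following lemma bounds every competitor. It is also used for two tails.

**Lemma A.1.** *Let $g\in\mathcal C_\alpha^w$, and let $G_s$ be its Lorenz curve under $\mathbb P_s$. Then $G_s\le L_s$ and $G_s(1)=m_s$. Moreover, there is $q\in[0,q_\alpha]$ such that, for all $s$ and $u$,*
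$$
w_sq\le\mathbb P_s(g>\alpha),\qquad w_sh_\alpha(q)=\mathbb E_s(g-\alpha)_+,\qquad G_s(u)\le\alpha u+w_sh_\alpha\Big(\frac u{w_s}\wedge q\Big).
$$

*Proof.* Calibration means that $g=\mathbb E_s[f^*\mid g]$, so Jensen's inequality gives the first assertion.

By fairness, the law of $g$ under $\mathbb P_s$, restricted to $(\alpha,\infty)$, equals $w_s\rho$ for a single measure $\rho$. Its total mass $\mu$ is at most $1$, because $\max_sw_s=1$. For $v\ge0$ define
$$
k(v)=\sup\Big\{\int(z-\alpha)\varphi(z)\,\rho(dz):\ 0\le\varphi\le1,\ \int\varphi\,d\rho\le v\Big\}.
$$
In (1), values $g\le\alpha$ make a nonpositive contribution to $\mathbb E_s[(g-\alpha)\varphi(g)]$. Hence
$$
G_s(u)-\alpha u\le w_s\,k(u/w_s). \tag{6}
$$

Now let $0\le\varphi\le1$ vanish on $(-\infty,\alpha]$, and put $v'=\int\varphi\,d\rho$. Calibration and (1) give, for every $s$,
$$
w_s\int z\varphi(z)\,\rho(dz)=\mathbb E_s[f^*\varphi(g)]\le L_s(w_sv').
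$$
Dividing by $w_s$ and minimizing over $s$ yields $\int(z-\alpha)\varphi\,d\rho\le h_\alpha(v')$. Thus $k(v)\le h_\alpha(v\wedge q_\alpha)$ for all $v$.

In particular $0\le k(\mu)\le h_\alpha(\mu\wedge q_\alpha)$, so some $q\in[0,\mu\wedge q_\alpha]$ satisfies $h_\alpha(q)=k(\mu)$. Since $w_sk(\mu)=\mathbb E_s(g-\alpha)_+$, the first two properties hold. Also $k(v)\le k(\mu)$ for all $v$, so
$$
k(v)\le\min\{h_\alpha(v\wedge q_\alpha),h_\alpha(q)\}=h_\alpha(v\wedge q).
$$
Together with (6), this gives the third property. ∎

*Proof of Theorem 2.4.*

**Part 1.** For $u\le w_sq_\alpha$ we have $M_s(u)=w_s\Lambda(u/w_s)\le L_s(u)$. So $K_s=M_s$ on $[0,w_sq_\alpha]$, and $K_s'(u)=\Lambda'(u/w_s)>\alpha$ for $u<w_sq_\alpha$.

On $[w_sq_\alpha,1]$, the concave function $K_s$ lies below the line $M_s$ of slope $\alpha$ and meets it at the left endpoint. Hence $K_s'\le\alpha$ there. As $V$ is uniform, for $t\ge\alpha$,
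$$
\mathbb P_s(g_\alpha^*>t)=w_s\,\mathrm{Leb}\{v:\Lambda'(v)>t\}=w_s\mathbb P(W>t).
$$
A larger $f^*$ gives a smaller $U$, hence a stochastically smaller $V$ and a stochastically larger $K_s'(V)$.

Since $\mathbb E_s[Y\mid U]=L_s'(U)$ and the shuffle uses independent randomness, Lemma 2.3 gives $\mathbb E_s[Y\mid V]=g^*_\alpha+e(V)$. Here $e\ge0$ has mean
$$
m_s-K_s(1)=(m_s-\alpha-w_sH(\alpha))_+.
$$
Conditioning on $g_\alpha^*$ proves the last claim.

**Parts 2 and 3.** If $\Delta(\alpha)\le0$, part 1 shows that $g_\alpha^*\in\mathcal C^w_\alpha$. Conversely, let $g\in\mathcal C_\alpha^w$. Lemma A.1 gives $G_s\le\min(L_s,M_s)=K_s$. At $u=1$ this yields $m_s\le\alpha+w_sH(\alpha)$, so $\Delta(\alpha)\le0$ and $G_s(1)=K_s(1)$. Since $K_s$ is the Lorenz curve of $g_\alpha^*$, domination follows.

**Part 4.** Write $\mathbb E_s\varphi=w_sv$ and $\mathbb E_s[Y\varphi]=w_s\tau$. Since $\mathbb E_s[Y\varphi]=\mathbb E_s[f^*\varphi]$, formula (1) gives $\tau\le\Lambda(v)$. Hence
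$$
\mathbb E_s[(Y-t)\varphi]\le w_s(\Lambda(v)-tv)\le w_sH(t).
$$
By part 1 and calibration, $\mathbf 1_{\{g_\alpha^*>t\}}$ satisfies both constraints and attains $w_sH(t)$. ∎

*Proof of Corollary 2.6.* A calibrated $g$ lies in $(0,1)$ almost surely. Let $\nu_s$ be its law in group $s$. Its laws given $Y=1$ and given $Y=0$ are
$$
\frac{z\,\nu_s(dz)}{m_s}\qquad\text{and}\qquad\frac{(1-z)\,\nu_s(dz)}{1-m_s}.
$$
Equality of the rates for all $t\ge\alpha$ means equality of these measures on $(\alpha,\infty)$. Dividing by $z$ or by $1-z$ gives the two equivalences.

For any weights, fairness makes the law of $g$ given $g>t$ independent of $s$. Its mean is the positive predictive value. Finally, a tail of positive mass determines $w$, and no two of the vectors $(1)_s$, $(m_s)_s$, $(1-m_s)_s$ are proportional unless all $m_s$ are equal. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

**A greatest element.** The two inequalities in (5) can be written as
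$$
\begin{aligned}
w_s^+\big(h^+(q)+(b-a)q\big)&\le m_s-a+w_s^-h^-(r),\\
w_s^-\big(h^-(r)+(b-a)r\big)&\le b-m_s+w_s^+h^+(q).
\end{aligned}
$$
Within $[0,\bar q]\times[0,\bar r]$, the first is preserved when $r$ increases and the second when $q$ increases. So $\mathcal D$ is closed under coordinatewise maxima. It is compact, and therefore has a greatest element if it is nonempty.

**Necessity and the upper bound.** Let $g\in\mathcal C_{a,b}$ have Lorenz curves $G_s$. Apply Lemma A.1 to $g$, and to $-g$ as a predictor of $-Y$, to obtain numbers $q$ and $r$. The middle term of (5) is then
$$
\mathbb E_s[g-(g-b)_++(a-g)_+],
$$
the mean of $g$ clipped to $[a,b]$. This mean lies between $a+(b-a)\mathbb P_s(g>b)$ and $b-(b-a)\mathbb P_s(g<a)$. Since $w_s^+q\le\mathbb P_s(g>b)$ and $w_s^-r\le\mathbb P_s(g<a)$, we get $(q,r)\in\mathcal D$.

Hence $q\le q^*$ and $r\le r^*$. The Lorenz curve of $-g$ is $u\mapsto G_s(1-u)-m_s$. Lemma A.1 therefore gives $G_s\le M_s^+$ and $G_s\le M_s^-$, so $G_s\le K_s$.

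**Sufficiency.** Suppose that $\mathcal D\neq\emptyset$. Fix $s$, and put $u_1=w_s^+q^*$ and $u_2=1-w_s^-r^*$. Comparing the outer terms of (5) gives $u_1\le u_2$.

The first inequality in (5) says that $M_s^+(u_1)\le M_s^-(u_1)$. On $[0,u_1)$, the slope of $M_s^+$ exceeds $b$, while that of $M_s^-$ is $a$. Hence $M_s^+\le M_s^-$ on $[0,u_1]$. As in Section A.2, we also have $M_s^+\le L_s$ there. So $K_s=M_s^+$ on $[0,u_1]$. By reflection, the second inequality in (5) gives $K_s=M_s^-$ on $[u_2,1]$. In particular, $K_s(0)=0$ and $K_s(1)=m_s$.

On $[u_1,u_2]$, the concave function $K_s$ lies below a line of slope $b$ that it meets at $u_1$, and below a line of slope $a$ that it meets at $u_2$. Its slopes on this interval thus belong to $[a,b]$.

It follows that the law of $K_s'(V)$ above $b$ is $w_s^+$ times the image of Lebesgue measure on $(0,q^*)$ under $b+(h^+)'$. This image does not depend on $s$. The same reasoning applies below $a$. Lemma 2.3 gives calibration, and the bound $G_s\le K_s$ gives domination. ∎

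For Corollary 4.2, take $w_s^+\propto1-m_s$ and $w_s^-\propto m_s$. The assumptions give $\bar q,\bar r>0$ and make (5) strict at $(0,0)$. Hence $q^*,r^*>0$. Now apply Corollary 2.6 to $(g,Y)$ and to $(1-g,1-Y)$. ∎

### A.4 Proof of Theorem 4.3

Let $z\in Z$ lie between open intervals $I$, on the left, and $J$, on the right, both disjoint from $Z$. Choose $x_1<t_1<x_2$ in $I$ and $y_1<t_2<y_2$ in $J$. Let $Y=X=f^*$ take the values $x_s$ and $y_s$ in group $s\in\{1,2\}$, with
$$
\mathbb P_1(Y=y_1)=\tfrac12+\varepsilon,\qquad\mathbb P_2(Y=y_2)=\tfrac12 .
$$
Any further groups are copies of group 2. We define two calibrated predictors.

- The predictor $g$ equals $Y$ in group 2. In group 1 it equals $y_1$ on a subevent of $\{Y=y_1\}$ of probability $1/2$. On the complement it equals the conditional mean of $Y$, which lies in $I$ for small $\varepsilon>0$.
- The predictor $\tilde g$ equals $Y$ in group 1. In group 2 it equals $x_2$ on a subevent of $\{Y=x_2\}$ of probability $1/2-\varepsilon$. On the complement it equals the conditional mean of $Y$, which lies in $J$ for small $\varepsilon$.

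Each predictor takes values in $I\cup J$ and gives $J$ the same mass in all groups, so each is $Z$-fair. Moreover, $\{g>t_2\}=\{Y>t_2\}$ and $\{\tilde g>t_1\}=\{Y>t_1\}$. The unconstrained maximum $\mathbb E(Y-t)_+$ is thus attained within the class at each of $t_1$ and $t_2$.

Suppose that a calibrated $g^\circ$ attains both maxima. Since $Y$ never equals $t_1$ or $t_2$, we have $\{g^\circ>t_s\}=\{Y=y_s\}$ almost surely in group $s$. Then $Y$ is a function of $g^\circ$ in each group, and calibration forces $g^\circ=Y$. This violates parity at $z$. ∎

## B. Proofs of unfairness, calibration and risk controls

### B.1 Proof of Proposition 3.1

Write $c=\mathrm{Cal}(g)$ and $\mathcal U=\mathcal U^\alpha(g)$. Let $s$ maximize $m_s$, and put $q=\mathbb P_s(g>\alpha)$. Choose $s'$ with $L_{s'}(q)=\Lambda(q)$, and put $q'=\mathbb P_{s'}(g>\alpha)$. Using $\mathbb E(g-\alpha)_+=\int_\alpha^1\mathbb P(g>t)\,dt$, we get
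$$
\begin{aligned}
m_s-\alpha&\le c+\mathbb E_s(g-\alpha)_+\le c+\mathcal U+\mathbb E_{s'}(g-\alpha)_+\\
&\le2c+\mathcal U+\mathbb E_{s'}[(Y-\alpha)\mathbf 1_{\{g>\alpha\}}]\le2c+\mathcal U+L_{s'}(q')-\alpha q' .
\end{aligned}
$$
The function $u\mapsto L_{s'}(u)-\alpha u$ is $1$-Lipschitz, and $|q-q'|\le\mathcal U$. The right-hand side is therefore at most $2c+2\mathcal U+H(\alpha)$. ∎

### B.2 Proof of Theorem 3.2

**Step 1: concentration.** In group $s$, let $\tilde U$ be the population rank of $\hat f$ from the top, formed with the procedure's tie-breaking variable. It is uniform, and almost surely it orders individuals as the procedure does. Let $\hat{\mathbb E}_s$ denote the sample average, and put
$$
D_s=\sup_u\big|(\hat{\mathbb E}_s-\mathbb E_s)\mathbf 1_{\{\tilde U\le u\}}\big|+\sup_u\big|(\hat{\mathbb E}_s-\mathbb E_s)Y\mathbf 1_{\{\tilde U\le u\}}\big| .
$$
The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbf P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990), bounds the mean of the first term by $\sqrt{\pi/(2n)}$.

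For the second term, write $Y=\int_0^1\mathbf 1_{\{Y>y\}}dy$. For each $y$, apply the same inequality to the variable equal to $\tilde U$ if $Y>y$ and to $2$ otherwise. This gives $\mathbf ED_s\le\sqrt{2\pi/n}$.

Changing one observation changes $D_s$ by at most $2/n$. The bounded differences inequality gives $\mathbf P(D_s>\mathbf ED_s+x)\le e^{-nx^2/2}$. By a union bound, $\max_sD_s\le\delta_n$ with probability at least $1-\gamma$. We work on this event, which does not depend on $\alpha$.

**Step 2: the curves.** Both $L_s$ and $\hat L_s$ are $1$-Lipschitz. Let $U^*$ be the rank of $f^*$. For nondecreasing $T$, the event $\{\tilde U\le u\}$ maximizes $\mathbb E_s[T(\hat f)\mathbf 1_A]$ among events $A$ of probability $u$. Hence
$$
L_s(u)-\mathbb E_s[Y\mathbf 1_{\{\tilde U\le u\}}]\le\mathbb E_s\big[(f^*-T(\hat f))(\mathbf 1_{\{U^*\le u\}}-\mathbf 1_{\{\tilde U\le u\}})\big].
$$
By this bound and (1), the left-hand side lies in $[0,\eta]$.

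The points that define $\hat L_s$ are $(\hat{\mathbb E}_s\mathbf 1_{\{\tilde U\le u\}},\ \hat{\mathbb E}_sY\mathbf 1_{\{\tilde U\le u\}})$, $u\in[0,1]$. Each is within $\ell_1$-distance $\delta_n$ of its population counterpart. Using the Lipschitz property, and the concavity of $L_s$ for the upper bound, we obtain
$$
L_s-\eta-\delta_n\le\hat L_s\le L_s+\delta_n. \tag{7}
$$
For $w\equiv1$ we have $M_s(u)=\max_{v\le u}\{\Lambda(v)+\alpha(u-v)\}$. The bounds (7) are preserved by minima and maxima, so they also hold for the pairs $(K_s,\hat K_s)$ and $(H,\hat H)$. Together with $|\hat{\mathbb E}_sY-m_s|\le\delta_n$, this proves the bounds on $\hat\Delta-\Delta$.

**Step 3: in-sample properties.** Extend $\hat{\mathbb E}_s$ to include the draws of $U$, $\Theta$ and $V$ for a uniformly chosen sample point. Under this law $U$ is uniform. Also $\hat{\mathbb E}_s[Y\mid U]=\hat L_s'(U)$, because the slope between consecutive vertices is the average label in the cell.

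These are the only properties of $U$ used to prove the fairness and calibration claims of Theorem 2.4(1). Under the empirical laws, $\hat g_\alpha$ is therefore exactly tail-fair, and $\hat{\mathbb E}_s[Y\mid\hat g_\alpha]-\hat g_\alpha$ is nonnegative with mean at most $\hat\Delta(\alpha)_+$. In particular, its empirical calibration error is at most $\hat\Delta(\alpha)_+$. By Step 2, we also have
$$
\hat{\mathbb E}_s[(Y-t)\mathbf 1_{\{\hat g_\alpha>t\}}]\ge\hat{\mathbb E}_s(\hat g_\alpha-t)_+=\max_u\{\hat K_s(u)-tu\}\ge\mathbb E_s(g^*_\alpha-t)_+-\eta-\delta_n. \tag{8}
$$

**Step 4: transfer to a new individual.** The predictor $\hat g_\alpha$ takes values in $[0,1]$. Let $\psi:[0,1]\to[0,1]$ be nondecreasing. By Lemma 2.3, the function $u\mapsto\mathbb E_s[\psi(\hat g_\alpha)\mid\tilde U=u]$ is nonincreasing, takes values in $[0,1]$, and is constant on cells. It is thus a combination of indicators $\mathbf 1_{\{u\le u_j\}}$ with nonnegative coefficients of sum at most $1$. For any two such functions $\psi,\chi$, it follows that
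$$
\big|(\hat{\mathbb E}_s-\mathbb E_s)\big[Y\psi(\hat g_\alpha)-\chi(\hat g_\alpha)\big]\big|\le\delta_n. \tag{9}
$$
We apply (9) three times.

- With $\psi=0$ and $\chi=\mathbf 1_{(t,1]}$, it gives $\mathcal U^\alpha(\hat g_\alpha)\le2\delta_n$.
- Let $\psi$ be the indicator of an upper half-line and $\chi(z)=z\psi(z)$. Every interval is a difference of two such half-lines, so $\mathrm{Cal}(\hat g_\alpha)\le\hat\Delta(\alpha)_++2\delta_n$. When $\Delta(\alpha)\le0$, this is at most $\eta+4\delta_n$.
- Take $\psi=\mathbf 1_{(t,1]}$ and $\chi=t\psi$, and use (8). When $\Delta(\alpha)\le0$, we have $\mathbb E_s(g_\alpha^*-t)_+=B_s(g^*_\alpha,t)$, so $\mathrm{Reg}^\alpha(\hat g_\alpha)\le\eta+2\delta_n$. ∎

### B.3 Proof of Theorem 3.3

We use Le Cam's two-point method with $\varepsilon=1/(10\sqrt n)$. In each construction below, the two sample laws $\mathbf P_\pm$ differ in at most $2n$ Bernoulli variables of parameter $\frac12\pm\varepsilon$. Their Kullback–Leibler divergence is at most
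$$
2n\,\frac{4\varepsilon^2}{1/4-\varepsilon^2}\le\frac13.
$$
By Pinsker's inequality, the measure $\mathbf P_+\wedge\mathbf P_-$ has mass at least $1/2$. For nonnegative losses $\ell_\pm$,
$$
\mathbf E_+\ell_+(\hat g)+\mathbf E_-\ell_-(\hat g)\ge\int(\ell_++\ell_-)(\hat g)\,d(\mathbf P_+\wedge\mathbf P_-). \tag{10}
$$

**Calibration and regret.** Let $X$ be constant, and let $Y$ be Bernoulli$(\frac12\pm\varepsilon)$ in both groups. Then $\eta=0$, $\Delta(\alpha)\le0$ and $g_\alpha^*=\frac12\pm\varepsilon$. A fixed predictor $g$ has the same law under both hypotheses.

Taking $I=[0,1]$ shows that its two calibration errors sum to at least $2\varepsilon$. Taking $t=1/2$ shows that its two regrets are at least $\varepsilon\,\mathbb P_1(g\le\frac12)$ and $\varepsilon\,\mathbb P_1(g>\frac12)$, which sum to $\varepsilon$. Inequality (10) gives the lower bounds $\varepsilon/2$ and $\varepsilon/4$.

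**Unfairness.** Let $X=Y\in\{0,1\}$, with $m_1=\frac12\pm\varepsilon$ and $m_2=\frac12$. Then $\eta=0$ and $H(\alpha)=(1-\alpha)\min_sm_s$. Since $\varepsilon\le\alpha/2$, we have $\Delta(\alpha)\le0$.

For a fixed predictor $g$, put $\kappa_x=\mathbb P_1(g>\alpha\mid X=x)$ and $\beta=1-\kappa_1+\kappa_0\ge0$. Between the two hypotheses, $\mathbb P_1(g>\alpha)$ changes by $2\varepsilon(1-\beta)$, while $\mathbb P_2(g>\alpha)$ does not change. The two values of $\mathcal U^\alpha(g)$ therefore sum to at least $2\varepsilon(1-\beta)$.

Under the hypothesis $m_1=\frac12-\varepsilon$, evaluating the regret in group 1 at $t=\alpha$ gives
$$
\mathrm{Reg}^\alpha(g)\ge m_1(1-\alpha)(1-\kappa_1)+(1-m_1)\alpha\kappa_0\ge\tfrac25\big(\alpha\wedge(1-\alpha)\big)\beta .
$$
The accuracy condition thus implies $\mathbf E_-\beta\le1/4$. By (10), the two expected values of $\mathcal U^\alpha(\hat g)$ sum to at least $2\varepsilon(\frac12-\frac14)$. One of them is therefore at least $\varepsilon/4=1/(40\sqrt n)$. ∎
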